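# Polynomial-time limits of model selection and estimation in the Gaussian graphical model

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study how accurately a sparse $p\times p$ concentration matrix with eigenvalues in $[1,\kappa]$ can be estimated, in Kullback–Leibler loss, by a polynomial-time procedure that itself returns a graph with $O(p)$ edges. Both $\kappa$ and the sample size $n$ are fixed powers of $p$. With unlimited computation, a loss of order $p\log p/n$ is attainable for every $\kappa$ once $n\gg p\log p$. Assuming that NP does not have polynomial-size circuits, we show that the best polynomial-time rate is $\kappa^2p/n$ for graphs of bounded average degree and $\kappa p/n$ for graphs of bounded maximum degree, even degree three. The rates are sharp up to a factor $p^\varepsilon$, for every $\varepsilon>0$, whenever they tend to zero. The first is attained by the nonnegative garrote estimator of Yuan and Lin, and the second by best-subset neighbourhood selection. The lower bounds, capped at $p$, hold at every polynomial sample size. They do not apply to estimators that return dense matrices.

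*Some key words:* Computational lower bound; Condition number; Covariance selection; Kullback–Leibler loss; Nonnegative garrote.

## 1. INTRODUCTION

Let $X_1,\ldots,X_n$ be independent observations from $\mathcal N_p(0,\Sigma)$. The nonzero off-diagonal entries of the concentration matrix $C=\Sigma^{-1}$ form the conditional independence graph. Covariance selection (Dempster, 1972) asks for a sparse graph together with a fitted distribution on it.

Yuan & Lin (2007) replaced the discrete search over graphs by convex programs that return a sparse positive definite matrix in one step. They proposed a lasso-type and a garrote-type estimator, obtained their limiting distributions for fixed $p$, and compared them with neighbourhood selection (Meinshausen & Bühlmann, 2006) in Kullback–Leibler loss. Their work raises a basic question: how much accuracy must a tractable method give up, relative to exhaustive search, and do these methods give up more than that?

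The difficulty lies in the condition number $\kappa$. The statistical problem does not depend on it; see Devroye et al. (2020) for total variation loss. Error bounds for penalized likelihood, beginning with Rothman et al. (2008), require bounds on the eigenvalues. Graph recovery without such bounds is possible when the degree is bounded and all nonzero partial correlations are detectably large (Misra et al., 2020; Kelner et al., 2020). That does not settle estimation, since edges that cannot be detected individually may matter jointly. Known hardness results concern hidden variables (Bogdanov et al., 2008), or give low-degree evidence for a quadratic dependence of the sample size on the degree (Kelner et al., 2024).

In this paper we determine the power of $\kappa$ that a polynomial-time sparse estimator must pay, assuming $\mathrm{NP}\not\subset\mathrm{P/poly}$. For $\kappa$ and $n$ polynomial in $p$, and up to factors $p^\varepsilon$, the rates are as follows whenever they tend to zero.

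| True graph | Exhaustive search | Polynomial time, $O(p)$ edges | Attained by |
|---|---|---|---|
| Average degree at most $d$ | $p/n$ | $\kappa^2p/n$ | nonnegative garrote |
| Maximum degree at most $d$ | $p/n$ | $\kappa p/n$ | best-subset neighbourhoods |

Here $d\geqslant3$ is fixed. In this sense the garrote is optimal on the first class. On the second class the gap persists although every neighbourhood can be searched exhaustively.

The closest earlier result is that of Zhang et al. (2014). Under the same assumption, they showed that exactly $k$-sparse polynomial-time estimators in fixed-design regression must pay a factor governed by the restricted eigenvalue. We borrow their use of many independent blocks and of non-uniform advice. Foster et al. (2015) and Lin et al. (2026) proved hardness for least squares with relaxed sparsity. In our problem there is no freely chosen design: the law of all the variables must itself be a sparse graphical model, and the estimator may use any edges it likes. Our passage from colouring to linear equations follows Lund & Yannakakis (1994) and Arora et al. (1997), and the use of colour permutations follows Feige et al. (2002). The new ingredients are a two-sided system of equations that produces the factor $\kappa^2$, and a degree-three network that produces the factor $\kappa$.

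Throughout, $K$ denotes an absolute constant whose value may change, and a prime denotes transposition. Proofs are in the Appendix.

## 2. METHODOLOGY

### 2·1. *Loss and parameter spaces*

The loss of an estimate $B$ is
$$
\mathrm{KL}(B,C)=\operatorname{tr}(B\Sigma)-\log|B\Sigma|-p,
$$
taken to be infinite if $B$ is not positive definite. For symmetric $D$, let $\|D\|_\Sigma=\|\Sigma^{1/2}D\Sigma^{1/2}\|_F$. This norm is increasing in $\Sigma$ in the positive semidefinite order. Applying bounds for $x-\log(1+x)$ to the eigenvalues of $\Sigma^{1/2}(B-C)\Sigma^{1/2}$ gives
$$
\mathrm{KL}(B,C)\geqslant\tfrac14\min(1,\|B-C\|_\Sigma^2),\qquad
\mathrm{KL}(B,C)\leqslant\|B-C\|_\Sigma^2\ \text{ if }\ \|B-C\|_\Sigma\leqslant\tfrac12. \tag{1}
$$

Let $e(B)$ be the number of edges in the graph of $B$. Among matrices with $I\preceq C\preceq\kappa I$, let $\mathcal S_d(\kappa)$ consist of those with average degree at most $d$, and $\mathcal B_d(\kappa)$ of those with maximum degree at most $d$. No lower bound is placed on the nonzero entries.

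### 2·2. *Three estimators*

Write $\bar A=n^{-1}\sum_iX_iX_i'$ and $L(B)=-\log|B|+\operatorname{tr}(B\bar A)$. The exhaustive estimator $\hat C_{\rm E}$ minimizes $L(B)$ over positive definite $B$ with $e(B)\leqslant s$.

The garrote estimator $\hat C_{\rm G}$ of Yuan & Lin (2007) starts from $(\tilde c_{ij})=\bar A^{-1}$ and minimizes
$$
Q(B)=L(B)+\lambda\sum_{i\neq j}b_{ij}/\tilde c_{ij} \tag{2}
$$
over positive definite $B$ with $b_{ij}/\tilde c_{ij}\geqslant0$ for $i\neq j$.

For the neighbourhood estimator, let $\hat x_j$ minimize $x'\bar Ax-2x_j$ over vectors with at most $d+1$ nonzero entries. Then $\hat C_{\rm N}$ is the symmetric part of the matrix with columns $\hat x_1,\ldots,\hat x_p$. For fixed $d$ it can be found in polynomial time by enumeration.

### 2·3. *Illustration*

The following identity suggests where the two powers of $\kappa$ come from. If $\Sigma=VV'+\eta I$, with $\eta$ of order $1/\kappa$, then
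$$
\|D\|_\Sigma^2=\|V'DV\|_F^2+2\eta\|DV\|_F^2+\eta^2\|D\|_F^2 .
$$
Add to $\Sigma^{-1}$ a sparse matrix $\tau M$ of weak edges. An estimator must reproduce $V'MV$ or lose an amount of order $\tau^2$.

Suppose that a known but denser matrix $M_0$ has $V'M_0V=V'MV$. Ignoring dimensional factors, the data cannot distinguish $M$ from $M_0$ when $\tau^2\ll\kappa/n$. If in addition $M_0V=MV$, they cannot do so when $\tau^2\ll\kappa^2/n$. In these ranges the estimator has to find a sparse solution of a linear system with no help from the data. In § 4 we construct systems for which this is hard.

## 3. ASYMPTOTIC THEORY

We begin with the upper bounds.

THEOREM 1. *Let $C$ have condition number at most $\kappa$, and let $s\geqslant\max\{p,e(C)\}$. With probability at least $1-1/p$, every $\lambda$ with $K\kappa^2\log p/n\leqslant\lambda\leqslant1/(400s)$ gives*
$$
e(\hat C_{\rm G})\leqslant801s,\qquad \mathrm{KL}(\hat C_{\rm G},C)\leqslant100s\lambda .
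$$

When $n\gg\kappa^2s\log p$, the smallest such $\lambda$ gives a loss of order $\kappa^2s\log p/n$. The statement holds simultaneously in $\lambda$, so $\kappa$ may be replaced in the tuning by a constant multiple of the condition number of $\bar A$.

THEOREM 2. *Each of the following holds with probability at least $1-1/p$.*

(i) *If $s\geqslant\max\{p,e(C)\}$ and $n\geqslant Ks\log p$, then $\mathrm{KL}(\hat C_{\rm E},C)\leqslant Ks\log p/n$.*

(ii) *If $d\geqslant1$, $C\in\mathcal B_d(\kappa)$ and $n\geqslant K\kappa dp\log p$, then $e(\hat C_{\rm N})\leqslant(d+1)p$ and $\mathrm{KL}(\hat C_{\rm N},C)\leqslant K\kappa dp\log p/n$.*

Theorem 2 follows from standard arguments and is included for comparison.

From now on $\kappa=\lceil p^a\rceil$ and $n=\lceil p^b\rceil$, for fixed $a,b>0$. A *polynomial-time estimator* is a possibly randomized algorithm that reads the data rounded to polynomially many binary digits, runs in time polynomial in $p$, and returns a rational symmetric matrix.

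Both $\hat C_{\rm G}$ and $\hat C_{\rm N}$ can be implemented in this form. Rounding to a sufficiently small power of $1/p$ changes only the constants in their proofs. Problem (2) is a convex determinant-maximization problem (Vandenberghe et al., 1998). If it is solved to inverse-polynomial accuracy, and off-diagonal entries below that accuracy are set to zero, no new edge is created and the loss changes negligibly.

Our main result is the matching lower bound.

THEOREM 3. *Fix $a,b,\varepsilon>0$ and $g\geqslant1$. Let $(\mathcal C,\gamma)$ be either $(\mathcal S_3(\kappa),2)$ or $(\mathcal B_3(\kappa),1)$. If $\mathrm{NP}\not\subset\mathrm{P/poly}$, then no polynomial-time estimator satisfies*
$$
\inf_{C\in\mathcal C}\operatorname{pr}\Big\{e(\hat C)\leqslant gp,\ \ \mathrm{KL}(\hat C,C)\leqslant p^{1-\varepsilon}\min(1,\kappa^\gamma/n)\Big\}\geqslant\tfrac34 \tag{3}
$$
*for all sufficiently large $p$. For $\gamma=2$, this remains true if $\mathcal C$ is restricted to maximum degree at most $p^\varepsilon$.*

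*If NP does not have circuits of quasi-polynomial size, the same conclusions hold with $g=\exp\{(\log p)^{1-\delta}\}$ for every fixed $0<\delta<1$.*

Say that an estimator *attains* a rate on a class if, for all large $p$ and every member of the class, it has $O(p)$ edges and loss of at most that order with probability at least $3/4$. The three theorems give the following.

COROLLARY 1. *Assume $\mathrm{NP}\not\subset\mathrm{P/poly}$, and fix $d\geqslant3$ and $\varepsilon>0$.*

(i) *If $b>1+2a$, then $\hat C_{\rm G}$ attains $\kappa^2p\log p/n$ on $\mathcal S_d(\kappa)$, and no polynomial-time estimator attains $\kappa^2p^{1-\varepsilon}/n$.*

(ii) *If $b>1+a$, then $\hat C_{\rm N}$ attains $\kappa p\log p/n$ on $\mathcal B_d(\kappa)$, and no polynomial-time estimator attains $\kappa p^{1-\varepsilon}/n$.*

(iii) *No polynomial-time estimator attains bounded loss on $\mathcal S_d(\kappa)$ if $b<1+2a$, or on $\mathcal B_d(\kappa)$ if $b<1+a$. In contrast, $\hat C_{\rm E}$ attains $p\log p/n$ on both classes whenever $b>1$.*

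## 4. COMPUTATION

### 4·1. *A colouring problem*

Let $H$ be a 5-regular graph on $\nu$ vertices, and let $\ell\geqslant1$. Let $U$ be the set of $\ell$-tuples of edges, so that $k=|U|=(5\nu/2)^\ell$. A *label* $\alpha$ of $u\in U$ gives the two ends of each of its $\ell$ edges distinct colours from $\{1,2,3\}$. Each $u$ has $6^\ell$ labels.

An $\ell$-tuple $y$ of vertices is *incident* to $u$ if each $y_i$ is an end of $u_i$. A label $\alpha$ of $u$ then induces a colour vector $\alpha|y\in\{1,2,3\}^\ell$.

We use two published results. Feige et al. (2002) show that it is NP-hard to distinguish 3-colourable 5-regular graphs from 5-regular graphs in which every colouring leaves a fixed positive fraction of the edges monochromatic. Call the latter graphs *frustrated*. By the parallel repetition theorem (Raz, 1998), there is an absolute constant $c_0\in(0,1]$ such that, for frustrated $H$, any labels $\alpha(u)$ and any colour vectors $c(y)$ satisfy
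$$
\operatorname{pr}\{\alpha(u)|y=c(y)\}\leqslant2^{-c_0\ell}, \tag{4}
$$
where $(y,u)$ is a uniformly chosen incident pair.

For the rest of this section, $h\geqslant4$ is an integer with
$$
h^42^{-c_0\ell}\leqslant1/50. \tag{5}
$$

### 4·2. *Two systems of linear equations*

Let $\mathcal I$ be the set of pairs $(u,\alpha)$. A *triple* is $t=(y,u_1,u_2)$, with $y$ incident to both $u_1$ and $u_2$; we allow $u_1=u_2$. For $\Gamma\subset\{1,2,3\}^\ell$, define a zero-one vector on $\mathcal I$ by
$$
f_{t,\Gamma}(u,\alpha)=1(u=u_1,\ \alpha|y\notin\Gamma)+1(u=u_2,\ \alpha|y\in\Gamma).
$$
It has exactly $6^\ell$ nonzero entries. Let $F$ be the matrix whose columns are the $f_{t,\Gamma}$ with $|\Gamma|\leqslant1$.

A proper colouring $\chi$ of $H$ selects one label for each $u$. Its indicator vector $w$ has $k$ nonzero entries. The labels selected for $u_1$ and $u_2$ agree on $y$, so $F'w=\mathbf 1$.

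For the second system we add a known solution that is $h$ times as large. Let $\mathcal J$ be a new index set of size $hk$. Let $\tilde F$ have rows indexed by $\mathcal I\cup\mathcal J$ and columns $(f_{t,\Gamma},e_j)$, for $|\Gamma|\leqslant1$ and $j\in\mathcal J$, where $e_j$ is a unit vector. Extend $w$ by zeros and let $\beta$ be the indicator of $\mathcal J$. Then $\tilde F'w=\tilde F'\beta=\mathbf 1$. The matrix
$$
\beta w'+w\beta'-ww'=\beta\beta'-(\beta-w)(\beta-w)' \tag{6}
$$
has at most $3hk^2$ nonzero entries, against $h^2k^2$ for $\beta\beta'$. Yet the two matrices have the same product with $\tilde F$, on either side.

For frustrated graphs no such saving is possible. Write $\|\cdot\|_\infty$ for the largest absolute entry.

LEMMA 1. *Let $H$ be frustrated.*

(i) *If $x$ has at most $hk$ nonzero entries, then $\|F'x-\mathbf 1\|_\infty\geqslant3^{-\ell-1}$.*

(ii) *If the matrix $M$ has at most $h^2k^2/10$ nonzero entries, then $\|\tilde F'M\tilde F-\mathbf 1\mathbf 1'\|_\infty\geqslant9^{-\ell-1}$.*

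No bound on the entries of $x$ or $M$ is required.

### 4·3. *The hard models*

The next lemma embeds the two systems in graphical models.

LEMMA 2. *There is an absolute integer $K_0\geqslant1$ with the following property. Let $\gamma\in\{1,2\}$ and let $\eta\in(0,1]$ be rational. From $H$ one can compute a positive definite matrix $C_*=\Sigma_*^{-1}$ and a symmetric matrix $M_0$, in time polynomial in $\nu^\ell$ and the length of $\eta$. Their order $r$ depends only on $\gamma,\nu,\ell$ and $h$, and $\nu\leqslant r\leqslant\nu^{K_0\ell}$. For each proper colouring $\chi$ there is also a symmetric matrix $M_\chi$. For every $\tau>0$ these matrices satisfy:*

(i) *$\eta r^{-K_0}I\preceq\Sigma_*\preceq r^{K_0}I$, and $\|M_0\|_\infty,\|M_\chi\|_\infty\leqslant1$;*

(ii) *$C_*+\tau M_\chi$ has maximum degree at most three if $\gamma=1$, and at most $r$ edges if $\gamma=2$;*

(iii) *$\|M_\chi-M_0\|_{\Sigma_*}^2\leqslant r^{K_0}\eta^\gamma$;*

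(iv) *if $H$ is frustrated, every symmetric $B$ with $e(B)\leqslant hr/40$ has $\|B-C_*-\tau M_0\|_{\Sigma_*}\geqslant\tau/r$.*

By (iii), data from the sparse model $C_*+\tau M_\chi$ can be imitated without knowing $\chi$. By (iv), a sparse and accurate estimate certifies that $H$ is not frustrated.

## 5. COMPARISON OF THE METHODS

The criterion defining $\hat C_{\rm N}$ is a best-subset version of the columnwise quadratic criterion that Yuan & Lin (2007, § 5) associated with neighbourhood selection. They expected that criterion to be less efficient than the likelihood. Under the assumptions of Corollary 1(ii), exhaustive use of the likelihood is indeed better in the worst case, by a factor of about $\kappa$. However, no polynomial-time sparse estimator recovers a polynomial part of that advantage.

Selection itself can be costly. When $a>1/2$ and $b>2a$, the lower bound on $\mathcal S_3(\kappa)$ exceeds, for small $\varepsilon$, the loss $O(p^2/n)$ of the dense estimator $\bar A^{-1}$. Theorem 3 therefore cannot hold in general without a restriction on the number of edges returned. We do not determine the polynomial-time rate for dense estimators, for estimators allowed $p^{1+c}$ edges, or for true graphs of growing average degree.

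## APPENDIX

### *Proofs*

We use the identity
$$
L(B)-L(C)=\mathrm{KL}(B,C)+\operatorname{tr}\{(B-C)(\bar A-\Sigma)\}. \tag{A1}
$$
For fixed symmetric $D$, the quantity $\operatorname{tr}\{D(\bar A-\Sigma)\}$ is a mean of $n$ independent centred variables with sub-exponential norm at most $K\|D\|_\Sigma$. Consider $N$ subspaces of symmetric matrices, each of dimension at most $q$, and suppose that $n\geqslant q+\log(Np)$. Bernstein's inequality and a net of each unit sphere (Vershynin, 2018, Chs. 2 and 4) show that, with probability at least $1-1/(4p)$,
$$
|\operatorname{tr}\{D(\bar A-\Sigma)\}|\leqslant K\|D\|_\Sigma\big[\{q+\log(Np)\}/n\big]^{1/2} \tag{A2}
$$
for every $D$ in their union.

*Proof of Theorem* 1. The estimator is scale equivariant, so assume $I\preceq C\preceq\kappa I$. We may assume that the range of $\lambda$ is nonempty, and hence that $n\geqslant2p$. Put $\rho=(n-p+2)/n\in[1/2,1]$.

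Let $E$ be a pair of indices. The inverse of $\rho(\bar A^{-1})_{EE}$ is distributed as the sample covariance matrix of $n-p+2$ observations from $\mathcal N_2\{0,(C_{EE})^{-1}\}$ (Muirhead, 1982, Theorem 3.2.11). Apply (A2) to these matrices, with a union bound, and to the entries of $\bar A$. With probability at least $1-1/p$,
$$
\|\bar A-\Sigma\|_\infty\leqslant\theta/\kappa,\qquad\|\rho\bar A^{-1}-C\|_\infty\leqslant\theta,\qquad\theta=K\kappa(\log p/n)^{1/2}.
$$
Work on this event, and choose the constant in the theorem so that $\lambda\geqslant4\theta^2$. Call a pair $i\neq j$ *null* if $c_{ij}=0$. For null pairs $|\tilde c_{ij}|\leqslant2\theta$, so
$$
\lambda/|\tilde c_{ij}|\geqslant\lambda/(2\theta)\geqslant2\theta. \tag{A3}
$$

Obtain $C^\circ$ from $C$ by deleting the off-diagonal entries of size at most $2\theta$. Then $\|C^\circ-C\|_\Sigma^2\leqslant8s\theta^2\leqslant2s\lambda$, so $C^\circ$ is positive definite. Each retained off-diagonal entry has $0<c_{ij}/\tilde c_{ij}\leqslant2$. Thus $C^\circ$ is feasible, and (1) and (A1) give
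$$
Q(C^\circ)-L(C)\leqslant8s\theta^2+4s\theta^2+4s\lambda\leqslant7s\lambda .
$$

Now let $B$ be feasible, with $x=\|B-C\|_\Sigma\leqslant1$. By (A3), the penalty dominates the contribution of the null pairs to the trace in (A1). At most $3s$ other entries remain, and $\|B-C\|_F\leqslant\kappa x$. Hence
$$
Q(B)-L(C)\geqslant x^2/4-\theta(3s)^{1/2}x\geqslant x^2/4-(s\lambda)^{1/2}x .
$$
At $x=10(s\lambda)^{1/2}\leqslant1/2$, the right-hand side is $15s\lambda$. By convexity, $Q\leqslant Q(C^\circ)$ on the segment from $C^\circ$ to $\hat C_{\rm G}$, so the segment never reaches that value of $x$. Therefore $\|\hat C_{\rm G}-C\|_\Sigma<10(s\lambda)^{1/2}$, and (1) bounds the loss.

At a null pair where $\hat C_{\rm G}$ is nonzero, stationarity gives $|(\hat C_{\rm G}^{-1}-\bar A)_{ij}|=\lambda/|\tilde c_{ij}|$. Hence
$$
|(\hat C_{\rm G}^{-1}-\Sigma)_{ij}|\geqslant\lambda/(2\theta)-\theta\geqslant\lambda^{1/2}/2 .
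$$
The matrix $W=\Sigma^{1/2}\hat C_{\rm G}\Sigma^{1/2}$ satisfies $W\succeq I/2$, so
$$
\|\hat C_{\rm G}^{-1}-\Sigma\|_F\leqslant\|W^{-1}-I\|_F\leqslant2\|W-I\|_F\leqslant20(s\lambda)^{1/2}.
$$
There are therefore at most $1600s$ such ordered pairs, that is, at most $800s$ false edges. □

*Proof of Theorem* 2. (i) Apply (A2) to the symmetric matrices with at most $2s$ edges. Its right-hand side is at most $\zeta\|D\|_\Sigma$, where $\zeta=K(s\log p/n)^{1/2}\leqslant1/10$.

Suppose that $\|\hat C_{\rm E}-C\|_\Sigma>5\zeta$. Let $B$ be the point at distance $5\zeta$ from $C$ on the segment joining $C$ to $\hat C_{\rm E}$. By (1) and (A1), $L(B)-L(C)\geqslant25\zeta^2/4-5\zeta^2>0$. This contradicts convexity, because $L(\hat C_{\rm E})\leqslant L(C)$. The claim now follows from (1).

(ii) Let $c_j$ be the $j$th column of $C$, and put $\Delta_j=\hat x_j-c_j$. Since $c_j$ is feasible,
$$
\Delta_j'\bar A\Delta_j\leqslant-2\Delta_j'(\bar A-\Sigma)c_j .
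$$
As $n\geqslant Kp$, we have $\bar A\succeq\Sigma/2$ with probability at least $1-1/(2p)$ (Vershynin, 2018, Ch. 4). Apply (A2) to the matrices $(\Delta c_j'+c_j\Delta')/2$, for all $j$ and all $\Delta$ with at most $2d+2$ nonzero entries. Their norms are at most $(c_{jj}\Delta'\Sigma\Delta)^{1/2}$. It follows that $\Delta_j'\Sigma\Delta_j\leqslant K\kappa d\log p/n$ for every $j$.

Symmetrization does not increase the Frobenius norm, and $\Sigma\preceq I$. Therefore
$$
\|\hat C_{\rm N}-C\|_\Sigma^2\leqslant\sum_j\Delta_j'\Sigma\Delta_j\leqslant K\kappa dp\log p/n ,
$$
and (1) completes the proof. □

*Proof of Lemma* 1. Suppose that each $u\in U$ has a list $\Lambda(u)$ of labels, and that the lists have average size $\bar\Lambda$. Say that $t=(y,u_1,u_2)$ *separates* the lists if no label in $\Lambda(u_1)$ agrees on $y$ with a label in $\Lambda(u_2)$. We claim that a uniformly chosen triple satisfies
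$$
\operatorname{pr}(t\text{ does not separate})\leqslant2\bar\Lambda/h^2+1/50. \tag{A4}
$$

For a uniform triple, $u_1$ and $u_2$ are conditionally independent given $y$, and each is uniform on $U$. Fix any labels $\alpha(u)$, and let $q_y$ be the conditional law of $\alpha(u_1)|y$ given $y$. By (4), the probability that $\alpha(u_1)$ and $\alpha(u_2)$ agree on $y$ is
$$
E\sum_cq_y(c)^2\leqslant E\max_cq_y(c)\leqslant2^{-c_0\ell}.
$$
Now choose each $\alpha(u)$ independently and uniformly from $\Lambda(u)$, or arbitrarily if the list is empty. If $t$ does not separate and both lists have size at most $h^2$, the chosen labels agree with probability at least $h^{-4}$. By (5), such triples have probability at most $1/50$. Markov's inequality for the two list sizes gives (A4).

If $t$ separates, take $\Gamma=\{\alpha|y:\alpha\in\Lambda(u_1)\}$. Then $f_{t,\Gamma}$ vanishes on every listed pair $(u,\alpha)$. Moreover,
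$$
f_{t,\Gamma}=f_{t,\emptyset}+\sum_{c\in\Gamma}(f_{t,\{c\}}-f_{t,\emptyset}). \tag{A5}
$$
This is a combination of columns of $F$ whose coefficients sum to one and have absolute sum at most $3^{\ell+1}$. The same representation holds for $(f_{t,\Gamma},e_j)$ in terms of the columns of $\tilde F$.

(i) Take the lists to be the support of $x$. Then $\bar\Lambda\leqslant h$, so some triple separates by (A4). Hence $f_{t,\Gamma}'x=0$ for some $t$ and $\Gamma$, and (A5) gives $1\leqslant3^{\ell+1}\|F'x-\mathbf 1\|_\infty$.

(ii) Choose $j,j^*\in\mathcal J$ and triples $t=(y,u_1,u_2)$ and $t^*$, uniformly and independently. Define two families of lists.

* Put $\alpha$ in $\Lambda(u)$ if $M$ is nonzero in row $(u,\alpha)$ and column $j^*$.
* Put $\alpha$ in $\Lambda^*(u)$ if column $(u,\alpha)$ of $M$ has a nonzero entry in row $j$, or in a row belonging to $u_1$ or $u_2$.

The first family is independent of $t$, and the second is independent of $t^*$. Their expected average sizes satisfy
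$$
E\bar\Lambda\leqslant\frac{h^2k^2}{10}\,\frac1{hk}\,\frac1k=\frac h{10},\qquad
E\bar\Lambda^*\leqslant\frac{h^2k^2}{10}\Big(\frac1{hk}+\frac2k\Big)\frac1k\leqslant\frac{3h^2}{10}.
$$
Also $\operatorname{pr}(M_{jj^*}\neq0)\leqslant1/10$. By (A4), with probability at least $1-0{\cdot}22-0{\cdot}62-0{\cdot}1>0$, the triple $t$ separates $\Lambda$, the triple $t^*$ separates $\Lambda^*$, and $M_{jj^*}=0$.

Fix such a choice. Let $\phi=(f_{t,\Gamma},e_j)$ and $\phi^*=(f_{t^*,\Gamma^*},e_{j^*})$ be the corresponding vectors, which vanish on the respective lists. Every term of $\phi'M\phi^*$ is zero:

* The support of $\phi$ lies in row $j$ and the rows of $u_1$ and $u_2$. Hence terms with a column in $\mathcal I$ vanish, by the definition of $\Lambda^*$.
* Terms with column $j^*$ and a row in $\mathcal I$ vanish, by the definition of $\Lambda$.
* The remaining term is $M_{jj^*}=0$.

Applying (A5) on both sides gives $1\leqslant9^{\ell+1}\|\tilde F'M\tilde F-\mathbf 1\mathbf 1'\|_\infty$. □

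*Proof of Lemma* 2. Since $\nu\geqslant6$, we have $k\geqslant15^\ell$, and (5) gives $h\leqslant2^\ell$. All dimensions below are therefore at most $\nu^{K\ell}$. Both constructions have $\Sigma_*\succeq VV'$ for a matrix $V$ specified below, so that
$$
\|D\|_{\Sigma_*}\geqslant\|V'DV\|_\infty. \tag{A6}
$$

*The case $\gamma=2$.* Put $m=|\mathcal I|+|\mathcal J|=(6^\ell+h)k\leqslant hk^2$. Take $2m$ independent groups of $m$ variables, each with covariance matrix $\Sigma_1=\tilde F\tilde F'+\eta I$. Call $m$ of the groups left groups and the others right groups. Add independent standard normal variables to reach dimension $r=4hk^2m^2$. This defines $\Sigma_*$. Let $V$ be block diagonal, with a copy of $\tilde F$ for each group and an identity matrix for the added variables.

In each of the $m^2$ blocks joining a left group to a right group, let $M_0$ equal $\beta\beta'$ and let $M_\chi$ equal (6). Complete both matrices by symmetry and by zeros.

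The zero-one matrix $\tilde F$ has at most $r^K$ entries, which gives (i). The number of edges is at most $m^3+3hk^2m^2\leqslant r$, which gives (ii). With $z=\beta-w$ we have $\tilde F'z=0$ and $\|z\|^2\leqslant m$. Hence
$$
\|M_\chi-M_0\|_{\Sigma_*}^2=2m^2(z'\Sigma_1z)^2\leqslant2m^4\eta^2\leqslant r^2\eta^2 ,
$$
which is (iii).

For (iv), note that $hr/40=m^2h^2k^2/10$. Some left–right block of $B$ therefore has at most $h^2k^2/10$ nonzero entries. Write that block as $\tau M$. Since $C_*$ vanishes there, the corresponding block of $V'(B-C_*-\tau M_0)V$ is $\tau(\tilde F'M\tilde F-\mathbf 1\mathbf 1')$. Lemma 1(ii) and (A6) give (iv), as $9^{\ell+1}\leqslant r$.

*The case $\gamma=1$.* We build a directed acyclic network. A *source* is an independent standard normal variable. Every other node equals the sum of its parents plus independent $\mathcal N(0,\eta)$ noise. It is a *copy* if it has one parent and a *sum* if it has two. The concentration graph is contained in the graph that joins each node to its parents and joins the two parents of each sum.

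Take a source $Z_{f,\rho}$ for each column $f$ of $F$ and each *replica* $\rho=1,\ldots,hk+1$. For each $i\in\mathcal I$, the network adds up the $Z_{f,\rho}$ with $f(i)=1$, in order of increasing $\rho$, as follows.

* From each source runs a path of copies, one for each $i$ that uses the source. Each copy on the path has a further copy as a child, called a port.
* The first running total for $i$ is its first port. Each later running total is a sum whose parents are the next port and a fresh copy of the previous total.

Let $T_0\leqslant\nu^{K\ell}$ be an upper bound on the number of nodes so far that depends only on $\nu,\ell$ and $h$. Put $T=6^\ell T_0$. To the final total for each $i$, attach a path of $T_0$ *terminal* copies. Call all these nodes the $Z$-part.

Next take $T$ further sources $Y_1,\ldots,Y_T$, each followed by a path of $k$ copies indexed by $U$. Add isolated sources to reach dimension $r=4kT$. This defines $\Sigma_*$. Every node has degree at most three. Terminal copies and copies of the $Y_v$ have degree at most two.

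There is at most one directed path between any two nodes. Hence $\Sigma_*=VV'+\eta RR'$, where the zero-one matrices $V$ and $R$ record dependence on the sources and on the noise terms. Thus $\operatorname{tr}\Sigma_*\leqslant r^2$. The factorization of the density along the network gives $\operatorname{tr}C_*\leqslant3r/\eta$. These imply the eigenvalue bounds in (i).

Let $\pi$ be an $\ell$-tuple of permutations of the three colours. Applying $\pi$ coordinatewise to the labels selected by $\chi$ gives an indicator vector $w^\pi$ with $F'w^\pi=\mathbf 1$. Every $i\in\mathcal I$ belongs to the support of exactly one of the $6^\ell$ vectors $w^\pi$.

Assign each $\pi$ to $T_0$ of the sources $Y_v$. If $Y_v$ is assigned $\pi$, join its copy indexed by $u$ to a terminal copy of the pair $(u,\alpha)$ selected by $w^\pi$. Each $i$ is requested exactly $T_0$ times, so these edges can be chosen to form a matching. Let $M_\chi$ be the adjacency matrix of this matching. Then (ii) holds.

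Let $M_0$ join the copy of $Y_v$ indexed by $u$ to the first terminal copy of every pair $(u,\alpha)$, with weight $6^{-\ell}$. Both $V'M_\chi V$ and $V'M_0V$ equal one in the positions $(Y_v,Z_{f,\rho})$ and their transposes, and zero elsewhere. For $M_0$ this holds for every $H$, because each $f$ has $6^\ell$ nonzero entries. With $D=M_\chi-M_0$, we obtain
$$
\|D\|_{\Sigma_*}^2=2\eta\|V'DR\|_F^2+\eta^2\|R'DR\|_F^2\leqslant r^K\eta ,
$$
which is (iii).

For (iv), we have $e(B)\leqslant hkT$. For some $v$, therefore, at most $hk$ edges of $B$ join $Y_v$ and its copies to the $Z$-part. Consider the endpoints of these edges in the $Z$-part. The row of $V$ for such a node is either a single source or an initial segment of the total for some $i$. Outside one exceptional replica, its restriction to each replica is either zero or row $i$ of $F$.

There are $hk+1$ replicas, so some replica $\rho$ is exceptional for none of these endpoints. The entries of $V'BV$ in the positions $(Y_v,Z_{f,\rho})$, as $f$ varies, then form a vector $\tau F'x$ in which $x$ has at most $hk$ nonzero entries. In these positions $V'C_*V$ is zero and $V'M_0V$ is one. Lemma 1(i) and (A6) give (iv). □

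*Proof of Theorem* 3. Suppose that an estimator satisfies (3) for all large $p$. We construct small circuits that distinguish colourable from frustrated graphs on $\nu$ vertices, for all large $\nu$.

*Step* 1: *Parameters.* For fixed $g$, take $h=\lceil400g\rceil$ and a constant $\ell$ satisfying (5). With $r$ as in Lemma 2, put $p=r^q$, where $q$ is a fixed integer with $q\geqslant14K_0/\min(a,\varepsilon,1)$. Then $\kappa\geqslant r^{14K_0}$ and $p^\varepsilon\geqslant r^{14K_0}$. Put
$$
\omega=\min(1,\kappa^\gamma/n),\qquad\eta=r^{3K_0}/\kappa ,
$$
and let $\tau$ be the largest power of two not exceeding $r^{-5K_0}\omega^{1/2}$. Write $C_0=C_*+\tau M_0$ and $C_\chi=C_*+\tau M_\chi=\Sigma_\chi^{-1}$.

By Lemma 2(i), both $C_0$ and $C_\chi$ lie between $C_*/2$ and $3C_*/2$. In particular, the eigenvalues of $2r^{K_0}C_\chi$ lie in $[1,\kappa]$. By Lemma 2(iii),
$$
\|C_\chi-C_0\|_{\Sigma_*}\leqslant\frac{\tau}{4r},\qquad
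n\|C_\chi-C_0\|_{\Sigma_\chi}^2\leqslant4n\tau^2r^{K_0}\eta^\gamma\leqslant4r^{-3K_0}\leqslant\frac1{100}. \tag{A7}
$$
By (1) and Pinsker's inequality, samples of size $n$ from $C_\chi$ and from $C_0$ are within total variation distance $1/20$.

Say that a symmetric $r\times r$ matrix $B$ *passes for $H$* if
$$
e(B)\leqslant hr/40,\qquad\|B-C_0\|_{\Sigma_*}<\tau/r .
$$
This can be checked in rational arithmetic without knowing a colouring. By Lemma 2(iv), no matrix passes for a frustrated graph.

*Step* 2: *A typical block passes.* Let $\mathcal Y$ be any nonempty set of colourable 5-regular graphs on $\nu$ vertices, and fix a proper colouring of each. Put $N=p/r$, and draw $H_1,\ldots,H_N$ independently and uniformly from $\mathcal Y$. Let $C$ be block diagonal, with the corresponding blocks $C_{\chi_1},\ldots,C_{\chi_N}$.

Then $2r^{K_0}C\in\mathcal C$, and its maximum degree is at most $r\leqslant p^\varepsilon$. Run the estimator on data from this matrix, and divide its output by $2r^{K_0}$ to obtain $\hat C$. Let $\hat C_i$ be the diagonal blocks of $\hat C$. Fischer's inequality $|\hat C|\leqslant\prod_i|\hat C_i|$ gives
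$$
\sum_i\mathrm{KL}(\hat C_i,C_{\chi_i})\leqslant\mathrm{KL}(\hat C,C).
$$
On the event in (3), at least eight-tenths of the blocks therefore satisfy both
$$
e(\hat C_i)\leqslant10gr\leqslant hr/40,\qquad
\mathrm{KL}(\hat C_i,C_{\chi_i})\leqslant10rp^{-\varepsilon}\omega\leqslant\tau^2/(64r^2).
$$
The last inequality holds for large $r$, because $\omega\leqslant4r^{10K_0}\tau^2$.

For such a block, (1) gives $\|\hat C_i-C_{\chi_i}\|_{\Sigma_*}\leqslant3\tau/(8r)$, so it passes by (A7). Thus, for an independent uniform index $i$, the block $\hat C_i$ passes for $H_i$ with probability at least $0{\cdot}6$.

*Step* 3: *Removing the colouring.* Replace the data in block $i$ by a sample from the correspondingly scaled matrix $C_0$ of $H_i$. The probability of passing falls by at most $1/20$.

All variances lie between inverse-polynomial and polynomial bounds. The rounded data can therefore be generated in polynomial time from polynomially many random bits, at a further cost of at most $1/20$ in total variation. The probability of passing is still at least $1/2$, and the colouring of $H_i$ is no longer used.

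The index $i$, the data in the other blocks, and all random bits are independent of $H_i$. By averaging, they can be fixed so that the resulting deterministic procedure, with input $H_i$, accepts at least half of $\mathcal Y$. This procedure is a circuit of size polynomial in $p$, and it accepts no frustrated graph.

Start with $\mathcal Y$ equal to the set of all colourable 5-regular graphs on $\nu$ vertices. Remove those accepted, and repeat. There are at most $2^{\nu^2}$ graphs, so $\nu^2+1$ rounds exhaust the set. The disjunction of these circuits accepts every colourable graph and no frustrated graph. Since $p$ is polynomial in $\nu$, it follows that $\mathrm{NP}\subset\mathrm{P/poly}$.

*Step* 4: *Growing $g$.* For $g=\exp\{(\log p)^{1-\delta}\}$, take $\ell=\lceil(\log\nu)^{1/\delta}\rceil$ and $h=\lfloor2^{c_0\ell/4}/3\rfloor$, which satisfy (5). Then $\log p=O(\ell\log\nu)=O(\ell^{1+\delta})$. Hence $\log g=O(\ell^{1-\delta^2})=o(\ell)$, and $h\geqslant400g$ for large $\nu$. The preceding steps apply unchanged and give circuits of size $\exp\{(\log\nu)^{O(1)}\}$. □
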